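# Bounded-Memory Strategies for Probabilistic Timed Automata with Multiple Threshold Objectives: Undecidability with Two Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sproston has shown that the region graph of a probabilistic timed automaton preserves the existence of a strategy satisfying several sure and threshold objectives. We show that no algorithm can additionally impose a bound $K$ on the number of memory states, when strategies observe exact clock values and may randomize. With two clocks and $n\ge6$ threshold reachability objectives, whose targets need not be absorbing, the problem is undecidable for $K=1$ and for every fixed $K<2^{n-6}$. If time divergence is not required and strategies may use real probabilities, the problem is decidable for $K\ge2^n$, and for every $K$ with one clock. In that setting the range of $K$ is therefore optimal up to a constant factor, and the number of clocks is optimal. Under sure divergence of time, the problem is $\Sigma^1_1$-complete for every fixed $K$, with two clocks and at most seven objectives.

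**Keywords:** Probabilistic timed automata · Multiple objectives · Strategy complexity · Time divergence · Undecidability

## 1 Introduction

A controller for a real-time system must often meet several requirements at once, using limited resources. Probabilistic timed automata (PTAs) [10] model such systems by adding probabilistic branching to timed automata [1]. A controller is a *strategy*, which chooses time delays and edges. A typical requirement asks it to reach each of the sets of locations $T_1,\dots,T_n$ with at least a given probability.

Sproston [14] proved that a PTA satisfies a conjunction of sure and threshold objectives exactly when its region graph does. The region graph is a finite Markov decision process (MDP), so the algorithms and strategies of [7] carry over to PTAs. For $n$ reachability thresholds the resulting strategy has finite memory, which records the targets already visited. Exponential memory is needed in the worst case [13], but a particular instance may need much less. For finite MDPs one can decide whether a prescribed amount suffices, and Delgrange et al. [6] give practical algorithms for pure strategies. We ask whether this also carries over to PTAs.

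The memoryless and finite-memory strategies of [14] base their choices on regions. A controller that reads the clocks themselves can sometimes use less memory.

*Example 1.* In location $l_0$ a fair coin leads to $l_1\in T_1$ or to $l_2\in T_2$. Both lead to $l_3$, where the strategy chooses between a sink in $T_1$ and a sink in $T_2$. Both targets must be reached with probability 1. Without clocks this takes two memory states. With a clock $x$ that is never reset or tested, a memoryless strategy suffices: it waits $\frac13$ in $l_1$ and $\frac23$ in $l_2$, and reads $x$ in $l_3$. Now add a clock $y$ that is reset by the coin toss, and give $l_1$ and $l_2$ the invariant $y\le0$. The outcome of the toss can no longer be written into $x$, and memory is needed again.

Thus one clock can store unbounded information, while another keeps selected information out of it. We use this to prove the following, for strategies with $K$ memory states and $n$ reachability thresholds whose targets need not be absorbing.

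1. With two clocks, the existence of such a strategy is undecidable for all fixed $n\ge6$ and $K$ such that $K=1$ or $K<2^{n-6}$. The thresholds can be all strict or all non-strict (Theorem 1).
2. With no divergence requirement, and with real probabilities allowed in strategies, the problem is decidable if $K\ge2^n$ or there is only one clock (Theorem 2).
3. If time must diverge on every path, the problem is $\Sigma^1_1$-complete for every fixed $K$, with two clocks and at most seven objectives (Theorem 3).

By the first two results, the exponential memory used by the region-graph approach is, up to a constant factor, the point at which decidability begins. By the third, no memory bound restores decidability under sure divergence.

Several ingredients come from earlier work. Chatterjee and Prabhu [4] used a clock value in place of a memory bit in a timed game. Boker and Hefetz [3] encoded counters in products of discount factors, to compare nondeterministic discounted-sum automata. Section 3 is a variant of that encoding, and is also related to undecidability for linearly ambiguous probabilistic automata [5]. The question "which targets are still missing?" underlies the memory lower bounds of [8, 13]. The retry loop of Section 5 is modeled on examples in [2, 14]. The main new step is to force a fully informed, randomized $K$-state strategy to forget chosen observations in every round of an infinite simulation.

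## 2 Preliminaries

**Probabilistic timed automata.** We use the model of [14]. A PTA has finitely many locations, each with an invariant, and finitely many clocks and probabilistic edges. An edge has a source, a guard, and a rational distribution over pairs consisting of a set of clocks to reset and a target location. Guards and invariants are conjunctions of comparisons of clocks with natural numbers.

A *state* is a location together with a clock valuation satisfying its invariant. Initially all clocks are 0. An *action* is a delay during which the invariant holds, followed by an edge whose guard then holds. Every state has an action, and actions lead only to states.

**Strategies.** A strategy maps each finite path to a finitely supported distribution over the available actions. A *$K$-state strategy* has a set $M$ of $K$ memory states, one of them initial. It maps each memory state $m$ and PTA state $s$ to a finitely supported distribution $\sigma(m,s)$ over pairs of an action and a next memory state. It is *memoryless* if $K=1$, and *deterministic* if each of these distributions has a single outcome.

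We allow real probabilities in strategies. The witnesses in our reductions are deterministic, so the lower bounds also hold for deterministic strategies and for the rational probabilities used in [14].

An infinite path is *generated* by a strategy if all its finite prefixes have positive probability. It is *divergent* if its delays have infinite sum. A strategy is *almost-sure divergent* if the divergent paths have probability 1. It is *sure divergent* if every path that it generates is divergent.

**Objectives.** Let $T_1,\dots,T_n$ be sets of locations. A location *hits* the index $i$ if it belongs to $T_i$, and otherwise *spares* $i$. A path *misses* $i$ if it never visits $T_i$. A *threshold formula* is a conjunction of objectives $\mathbb P_{\unrhd\lambda}(\Diamond T_i)$, one for each $i$, with $\unrhd\in\{>,\ge\}$ and $\lambda$ rational. We mainly use
$$\varphi_n^{\unrhd}=\bigwedge_{i=1}^n\mathbb P_{\unrhd\,1-1/n}(\Diamond T_i).$$
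When a formula is fixed, the input is the PTA with its target sets.

**Register machines.** A *register machine* has finitely many states, including an initial state $\bar q$ and a state $\mathit{halt}$, and one register with initial value 1. An instruction $(q,a,b,a',b',q')$, with $a,b,a',b'\in\{1,2,3\}$, allows the steps
$$(q,\;ak+b)\longrightarrow(q',\;a'k+b')\qquad(k=0,1,2,\dots).$$
The state $\mathit{halt}$ has no instruction, and every other state has at least one.

These machines simulate two-counter machines step by step, by storing counter values $n_1,n_2$ as $2^{n_1}3^{n_2}$. For the counter with prime $a$, an increment is $k+1\mapsto ak+a$ and a decrement is its inverse. A zero test is $ak+b\mapsto ak+b$ with $1\le b<a$. Two classical results therefore apply.

- **(M1)** Halting is $\Sigma^0_1$-hard, even for machines whose unique maximal computation either halts or is infinite [11].
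- **(M2)** The existence of a computation visiting $\bar q$ infinitely often is $\Sigma^1_1$-hard ([9], see also [1]).

## 3 Discounted Graphs

We first express the correctness of a computation by the sign of a single number. Fix $K\ge1$, a register machine and a sign $\varepsilon\in\{-1,+1\}$. Let
$$J=\{0,*,+1,-1,+2,-2\},\qquad\theta=\frac1{16K}.$$
We define a finite graph $G$ in which each arc $\tau$ has a *factor* $f_j(\tau)$ and a *cost coefficient* $c_j(\tau)$ for every $j\in J$. For an infinite path $\pi=\tau_0\tau_1\cdots$ from the start vertex, let
$$w_j(t)=\prod_{t'<t}f_j(\tau_{t'}),\qquad C(\pi)=\sum_{t\ge0}\sum_{j\in J}c_j(\tau_t)\,w_j(t).$$

The arcs update two integer variables $z_1,z_2$, initially 0, which take turns to hold the register. The vertices are $\mathit{start}$, the pairs $(q,i)$ and the pairs $(\iota,i)$, where $q$ is a machine state, $\iota=(q,a,b,a',b',q')$ is an instruction and $i\in\{1,2\}$. Write $\bar\imath=3-i$. The arcs are as follows.

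| Arc | From → to | Update | $h$ | Cost $\sum_jc_jw_j$ |
|---|---|---|---|---|
| start | $\mathit{start}\to(\bar q,1)$ | add 1 to $z_1$ | 1 | $0$ |
| open | $(q,i)\to(\iota,i)$ | subtract $b$ from $z_i$, add $b'$ to $z_{\bar\imath}$ | $b$ | $w_*$ |
| loop | $(\iota,i)\to(\iota,i)$ | subtract $a$ from $z_i$, add $a'$ to $z_{\bar\imath}$ | $a$ | $0$ |
| close | $(\iota,i)\to(q',\bar\imath)$ | none | 1 | $4w_{+i}+4w_{-i}-9w_0$ |
| halt | $(\mathit{halt},i)\to(\mathit{halt},i)$ | none | 1 | $\varepsilon w_0$ |

An arc with exponent $h$ that adds $(\Delta_1,\Delta_2)$ to $(z_1,z_2)$ has the factors
$$f_0=\theta^h,\qquad f_{\pm i}=\theta^h2^{\pm\Delta_i},\qquad f_*=\theta^{h+\Delta_1+\Delta_2}.$$
Since $h\ge1$, $h+\Delta_1+\Delta_2\ge1$ and $|\Delta_i|\le3$, all factors lie in $(0,\frac1{2K}]$. All cost coefficients lie in $[-9,4]$. At every point of every path,
$$w_{\pm i}=w_0\,2^{\pm z_i},\qquad w_*=w_0\,\theta^{z_1+z_2}.\tag{1}$$

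A path is *faithful* if it takes no loop arc forever, and $z_i=0$ whenever it takes a close arc from a vertex $(\iota,i)$. The proofs of all lemmas are in the appendix.

**Lemma 1.** *The faithful paths describe exactly the computations that halt or are infinite. A path describing an infinite computation has $C(\pi)=0$. A path describing a halting computation has nonzero cost of sign $\varepsilon$. Every other path has $C(\pi)>0$.*

We *mark* the halt arcs and the close arcs that enter a vertex $(\bar q,i)$. The marks will determine where a clock is reset.

## 4 Verifying Multi-objective Formulae with Bounded Memory

**Theorem 1.** *Fix $n\ge6$ and $K\ge1$ such that $K=1$ or $K<2^{n-6}$. For PTAs with two clocks:*

*(a) The existence of a $K$-state strategy satisfying $\varphi_n^{>}$ is $\Sigma^0_1$-complete. It remains $\Sigma^0_1$-hard under almost-sure or sure divergence.*

*(b) The existence of a $K$-state strategy satisfying $\varphi_n^{\ge}$ is $\Pi^0_1$-hard, also under almost-sure divergence.*

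The strategy will choose a path of $G$, one arc per round. Six targets are hit at random, so that $w_j(t)$ is the probability of reaching round $t$ without having hit $j$. A strategy that remembered these hits could exploit them. Each round therefore poses a question with $K$ possible answers, which occupies the whole memory while time cannot pass.

**The simulation.** Identify the $n$ indices with $J\cup B$, where $|B|=n-6$. Choose a family $\mathcal U$ of $K$ subsets of $B$ that contains $B$ and whose other members are nonempty. The assumption on $K$ allows this. Set
$$\gamma=\frac1{4n^2},\qquad\eta=\frac{\gamma}{300K},$$
$$g_j(\tau)=2Kf_j(\tau),\qquad e_j(\tau)=\eta\bigl(18(1-f_j(\tau))+c_j(\tau)\bigr).$$
Then $0<g_j\le1$ and $0\le e_j\le22\eta$.

The clocks are $x$ and $y$, and all guards are true. For each set of indices there is a sink that spares exactly this set. It has the invariant true and a self-loop. A round passes through the following locations, of which only the signal locations hit any index.

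1. **Vertex location $u$**, with invariant $x\le1$. For each arc $\tau$ leaving $u$ there is an edge to location $\tau$. It resets $x$ if $\tau$ is marked.
2. **Arc location $\tau$**, for an arc from $u$ to $v$, with invariant $x\le1$. Its single edge resets $y$ and makes the following independent draws.
   - With probability $\frac12$ the round *exits* to a random sink. The sink spares each $j\in J$ with probability $e_j(\tau)$, and each index in $B$ with probability $\frac1{2n}$.
   - Otherwise the edge leads to a signal location $(v,U,S)$. Here $U$ is uniform in $\mathcal U$, and $S\subseteq J$ contains each $j$ with probability $g_j(\tau)$.
3. **Signal location $(v,U,S)$**, with invariant $x\le1\wedge y\le0$. It spares exactly $U\cup S$. Its single edge leads to $v^?$.
4. **Query location $v^?$**, with invariant $x\le1\wedge y\le0$. It has one edge for each *answer* $V\in\mathcal U$.
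   - The answer $B$ leads to $v$, where the next round begins.
   - An answer $V\ne B$ leads to a random sink. The sink hits all of $J$, spares all of $B\setminus V$, and spares each index in $V$ independently with probability $\gamma|V|$.

An answer is *right* if it equals the set $U$ of the preceding signal. Let $W$ be the event that some answer is wrong. Let $Z_J$ and $Z_B$ count the missed indices in $J$ and in $B$, and let $Z=Z_J+Z_B$. The symbols $\Pr$ and $\mathbb E$ refer to the simulation, begun in $\mathit{start}$ with both clocks at 0. Under every strategy it reaches a sink almost surely.

Suppose that the arcs follow a fixed path $\pi$ and all answers are right. A round with arc $\tau$ continues and spares $j$ with probability $\frac12\cdot\frac1K\cdot g_j(\tau)=f_j(\tau)$. Almost surely, $j$ can be missed only through an exit. Since $\sum_tw_j(t)(1-f_j(\tau_t))$ telescopes to 1,
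$$\mathbb E[Z_J]=\sum_{j\in J}\sum_{t\ge0}w_j(t)\frac{e_j(\tau_t)}2=54\eta+\frac\eta2C(\pi).\tag{2}$$

**Wrong answers and memory.** Let $\Phi(U)=\gamma|U|^2$ for $U\in\mathcal U\setminus\{B\}$, and define $\Phi(B)$ by the linear equation
$$\Phi(B)=\frac{|B|}{4n}+\frac1{2K}\sum_{U\in\mathcal U}\Phi(U).$$
The first term and the values $\Phi(U)$ for $U\neq B$ are at most $\frac14$. Hence $\Phi(B)\le\frac12$, and $\beta=\Phi(B)+54\eta$ is less than 1.

The next lemma gives the price of wrong answers. The one after it bounds what a $K$-state strategy can gain from them.

**Lemma 2.** *Every strategy has $\mathbb E[Z_B]\ge\Phi(B)+\gamma\Pr(W)$, with equality if $\Pr(W)=0$.*

**Lemma 3.** *For every $K$-state strategy $\sigma$ there is a probability measure $\mu$ on the infinite paths of $G$ such that*
$$\mathbb E[Z_J]\ge54\eta+\frac\eta2\int C\,d\mu-264K\eta\Pr(W).$$
*If $\Pr(W)=0$, then $\mu$-almost every path of $G$ is the arc sequence of an infinite path generated by $\sigma$.*

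Since $\gamma=300K\eta$, every $K$-state strategy satisfies
$$\mathbb E[Z]\ge\beta+\frac\eta2\int C\,d\mu+\eta\Pr(W).\tag{3}$$

**From one expectation to $n$ thresholds.** We complete the PTA with two locations. The *balancing location* has the invariant true and one edge for each index $i$. With probability $\frac1n$ this edge leads to the sink that spares only $i$, and otherwise it returns to the balancing location.

The *initial location* has the invariant $y\le0$ and one edge. With $p=\frac1{4n}$, this edge leads

- to $\mathit{start}$ with probability $p$;
- to a sink that spares exactly two indices with probability $p(1-\beta)$;
- to the balancing location with the remaining probability.

Neither location hits an index. In the balancing branch exactly one index is missed almost surely. Hence, under every strategy, the $n$ miss probabilities of the complete PTA sum to
$$1+p\,(\mathbb E[Z]-\beta).\tag{4}$$
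The balancing branch lets a strategy share this sum equally among the indices.

**Lemma 4.** *For every infinite path $\pi$ of $G$ there is a deterministic, almost-sure divergent $K$-state strategy that misses each index with probability $\frac1n\bigl(1+\frac{p\eta}2C(\pi)\bigr)$. It is sure divergent if $\pi$ takes marked arcs infinitely often.*

The upper bounds, here and in Section 5, follow from the next lemma.

**Lemma 5.** *For a threshold formula with only strict thresholds, the existence of a satisfying $K$-state strategy is in $\Sigma^0_1$. For any threshold formula, the existence of a satisfying sure divergent $K$-state strategy is in $\Sigma^1_1$.*

**Correctness of Theorem 1.** Take a machine as in (M1).

For (a), let $\varepsilon=-1$. If the machine halts, Lemma 1 gives a path with $C(\pi)<0$ that repeats a marked halt arc forever. Lemma 4 gives a sure divergent strategy satisfying $\varphi_n^>$. Conversely, a $K$-state strategy satisfying $\varphi_n^>$ makes (4) less than 1. By (3), some path has negative cost, so the machine halts. Membership in $\Sigma^0_1$ is Lemma 5.

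For (b), let $\varepsilon=+1$, so that $C\ge0$ on all paths. If the computation is infinite, Lemmas 1 and 4 give an almost-sure divergent strategy satisfying $\varphi_n^\ge$. Conversely, a $K$-state strategy satisfying $\varphi_n^\ge$ makes (4) at most 1. Then (3) gives
$$\Pr(W)=0\qquad\text{and}\qquad C(\pi)=0\ \text{ for $\mu$-almost every }\pi.\tag{5}$$
By Lemma 1 the computation is infinite. ∎

**Decidable cases.** The following theorem, proved in the appendix, limits how far Theorem 1 can be strengthened. Part (a) is the standard construction of [7, 13], transferred to PTAs by [14]. We include it for the exact bound.

**Theorem 2.** *Consider threshold formulae with $n$ objectives and no divergence requirement.*

*(a) Satisfiability by some strategy is decidable, and a satisfiable formula is satisfied by a $2^n$-state strategy.*

*(b) Given $K$, a formula and a PTA with one clock, the existence of a satisfying $K$-state strategy is decidable.*

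Theorems 1 and 2(a) imply that the least sufficient memory of a satisfiable two-clock instance with six objectives is not computable. Theorem 1 also excludes any computable finite MDP abstraction that preserves the existence of a memoryless witness. Indeed, for a finite MDP this question is a sentence of the decidable theory of the reals [15].

## 5 Time Divergence and Bounded Memory

For unrestricted strategies, sure divergence amounts to one additional sure Büchi objective on a finite MDP [14, Proposition 2]. With bounded memory it makes the problem much harder.

**Theorem 3.** *For every $K\ge1$ there is a fixed threshold formula with at most seven objectives, all non-strict, for which the existence of a satisfying sure divergent $K$-state strategy in a two-clock PTA is $\Sigma^1_1$-complete.*

Membership is Lemma 5. For hardness we reduce from (M2), with $\varepsilon=+1$.

**Memoryless strategies.** For $K=1$ use the PTA of Section 4 with the formula $\varphi_6^\ge$. A computation visiting $\bar q$ infinitely often gives a path of cost 0 that takes marked arcs infinitely often. Lemma 4 then gives the required strategy.

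Conversely, let $\sigma$ be a sure divergent memoryless strategy satisfying $\varphi_6^\ge$. By (5) and Lemma 3, it generates an infinite path whose arc sequence $\pi$ has cost 0. The invariant $x\le1$ holds along this path. As the path is divergent, $x$ is reset infinitely often, so $\pi$ takes marked arcs infinitely often. By Lemma 1, $\pi$ describes an infinite computation, and this computation visits $\bar q$ infinitely often.

**Erasing a memory of any size.** Let $K\ge2$ and $\kappa=2^{1-K}$. We now occupy the memory by making the strategy count. Build $G$ for this $K$, and take the PTA of Section 4 with $n=6$, $B=\emptyset$, $\mathcal U=\{\emptyset\}$ and $\beta=54\eta$. Make three changes.

1. Set $g_j(\tau)=2f_j(\tau)/(1-\kappa)$. This is at most 1, since $f_j\le\frac14$ and $\kappa\le\frac12$.
2. Replace the answer in $v^?$ by two edges. The edge *retry* leads to $v$ or back to $v^?$, each with probability $\frac12$. The edge *quit* leads to a new sink that hits all of $J$.
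3. Add a seventh target $T_7$, consisting of all sinks except the new one.

The variable $Z$ and the sum (4) still concern the six indices in $J$. The formula is
$$\varphi_6^\ge\ \wedge\ \mathbb P_{\ge\lambda}(\Diamond T_7),\qquad\lambda=1-p+\frac p{1+\kappa}.$$

No time passes in $v^?$, so a sure divergent strategy must eventually give up retrying. The threshold $\lambda$ forces it to persist for as long as its memory allows. To do so, it must always start counting from the same memory state, which erases the signal.

**Lemma 6.** *In the modified PTA:*

*(a) Suppose that $\sigma$ is a sure divergent $K$-state strategy satisfying $\mathbb P_{\ge\lambda}(\Diamond T_7)$. Then $\mathbb E[Z]=\beta+\frac\eta2\int C\,d\mu$ for a probability measure $\mu$ under which almost every path of $G$ is the arc sequence of an infinite path generated by $\sigma$.*

*(b) Lemma 4 holds with a strategy that also satisfies $\mathbb P_{\ge\lambda}(\Diamond T_7)$.*

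Part (b) turns a computation visiting $\bar q$ infinitely often into a witness. Conversely, for any witness, part (a) and (4) give $C=0$ $\mu$-almost everywhere. The argument for $K=1$ then yields such a computation. This proves Theorem 3. ∎

## 6 Conclusion

The region graph determines whether some strategy meets several reachability thresholds. With two clocks, no algorithm determines how much memory a strategy that reads the clocks needs to meet them. Without a divergence requirement, the boundary of decidability for $n\ge7$ objectives lies between $2^{n-6}$ and $2^n$ memory states. Under sure divergence, seven objectives give $\Sigma^1_1$-completeness for every memory bound.

We leave open the remaining constant factor, the case of fewer than six objectives, and the one-clock case with a divergence requirement. The reductions rely on targets that can be left again, and give no lower bound for the sink-reachability fragment of [14].

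## References

1. Alur, R., Dill, D.L.: A theory of timed automata. Theoretical Computer Science 126(2), 183–235 (1994)
2. Berthon, R., Randour, M., Raskin, J.-F.: Threshold constraints with guarantees for parity objectives in Markov decision processes. In: Proc. ICALP 2017
3. Boker, U., Hefetz, G.: On the comparison of discounted-sum automata with multiple discount factors. In: Proc. FoSSaCS 2023. arXiv:2301.04086
4. Chatterjee, K., Prabhu, V.S.: Synthesis of memory-efficient real-time controllers for safety objectives. arXiv:1101.5842 (2011)
5. Daviaud, L., Jurdziński, M., Lazić, R., Mazowiecki, F., Pérez, G.A., Worrell, J.: When are emptiness and containment decidable for probabilistic automata? arXiv:1804.09077
6. Delgrange, F., Katoen, J.-P., Quatmann, T., Randour, M.: Simple strategies in multi-objective MDPs. In: Proc. TACAS 2020. arXiv:1910.11024
7. Etessami, K., Kwiatkowska, M., Vardi, M., Yannakakis, M.: Multi-objective model checking of Markov decision processes. Logical Methods in Computer Science 4(4) (2008)
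8. Fijalkow, N., Horn, F.: The surprizing complexity of generalized reachability games. arXiv:1010.2420 (2010)
9. Harel, D., Pnueli, A., Stavi, J.: Propositional dynamic logic of nonregular programs. Journal of Computer and System Sciences 26(2), 222–243 (1983)
10. Kwiatkowska, M., Norman, G., Segala, R., Sproston, J.: Automatic verification of real-time systems with discrete probability distributions. Theoretical Computer Science 282, 101–150 (2002)
11. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
12. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
13. Randour, M., Raskin, J.-F., Sankur, O.: Percentile queries in multi-dimensional Markov decision processes. arXiv:1410.4801
14. Sproston, J.: Probabilistic timed automata with multiple sure and threshold objectives. arXiv:2611.29365 (2026)
15. Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press (1951)

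## 7 Appendix

### 7.1 Proof of Lemma 1

A *phase* is an open arc, followed by its loop arcs and by its close arc if there is one. Suppose that a phase begins in $(q,i)$ with $z_i=N\ge1$, $z_{\bar\imath}=0$ and $w_0=\omega$. The first phase begins in this way, with $N=1$.

By (1), the open arc costs $\omega\theta^N$. After $k$ loop arcs,
$$z_i=N-(ak+b),\qquad z_{\bar\imath}=a'k+b',\qquad w_0=\omega\theta^{ak+b}.$$
A close arc costs $w_0\bigl(4(2^{z_i}+2^{-z_i})-9\bigr)$. This equals $-w_0$ if $z_i=0$, and is at least $w_0$ for every other integer $z_i$. There are three cases.

- *The phase closes with $z_i=0$.* Then $N=ak+b$, so the phase performs a machine step and has total cost 0. It ends in $(q',\bar\imath)$, with the new register value in $z_{\bar\imath}$ and with $z_i=0$. Every machine step arises in this way.
- *The phase never closes.* Its cost is $\omega\theta^N>0$.
- *The phase closes at position $t$ with $z_i\ne0$.* Its cost exceeds $w_0(t)$. An arc at any later position $t'$ costs at least $-w_0(t')\ge-\theta^{t'-t}w_0(t)$. Since $\theta/(1-\theta)<1$, the phase and all later arcs have positive total cost.

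An unfaithful path consists of phases of the first kind, followed by a phase of the second or third kind and whatever comes after it. It therefore has positive cost. A faithful path has only phases of the first kind. Its cost is 0, apart from the terms $\varepsilon w_0(t)$ contributed by halt arcs. ∎

### 7.2 Proof of Lemma 2

Consider a round before which all answers were right. All earlier signals had $U=B$, so no index in $B$ has been hit. After the signal of this round, the indices of $B$ not yet hit are exactly those in $U$. A right answer with $U\ne B$ gives $Z_B$ the conditional expectation $\Phi(U)$. A wrong answer $V$ gives at least $\Phi(U)+\gamma$, by the following cases.

- If $V=B$, then $U\neq B$ is nonempty. The next round exits with probability $\frac12$, so the expectation is at least $\frac{|U|}{4n}=\gamma n|U|\ge\gamma(|U|^2+1)$.
- If $V\ne B$ and $U\not\subseteq V$, then some index is certainly missed, and $1\ge\Phi(U)+\gamma$.
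- If $V\ne B$ and $U\subsetneq V$, then $U$ is nonempty, and the expectation is $\gamma|U||V|\ge\gamma(|U|^2+1)$.

Let $\alpha_t$ be the probability that round $t$ begins with all earlier answers right. Let $d_t$ be the probability that the first wrong answer occurs in round $t$. The paths counted by $\alpha_t$ but not by $\alpha_{t+1}$ contribute to $\mathbb E[Z_B]$ at least
$$\alpha_t\Bigl(\frac{|B|}{4n}+\frac1{2K}\sum_{U\in\mathcal U}\Phi(U)\Bigr)-\alpha_{t+1}\Phi(B)+\gamma d_t=(\alpha_t-\alpha_{t+1})\Phi(B)+\gamma d_t.$$
Equality holds if $d_t=0$. Sum over $t$, using $\alpha_0=1$, $\alpha_t\le2^{-t}$ and $\sum_td_t=\Pr(W)$. ∎

### 7.3 Proof of Lemma 3

*Step 1: the question fills the memory.* Let $s$ be a state whose location is a query location. A memory state $m$ is *dedicated* to $V$ at $s$ if $\sigma(m,s)$ answers $V$ with probability greater than $\frac12$. Call $s$ *saturated* if every $V\in\mathcal U$ has a dedicated memory state. A memory state is dedicated to at most one answer, and $|\mathcal U|=|M|$. So at a saturated state, dedication is a bijection $V\mapsto m_V(s)$ from $\mathcal U$ to $M$.

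A round that exits is *clean*. A round with signal $(v,U,S)$ is *clean* if its query state $s$ is saturated, the memory there is $m_U(s)$, and the answer is right.

Condition on the history, including memory states, up to and including the action taken in the arc location. Condition also on the round not exiting. This determines $s$, because no time passes in the signal location. The set $U$ is still uniform.

- If $s$ is not saturated, some $V$ has no dedicated memory state. The answer is then wrong with probability at least $\frac1{2K}$.
- If $s$ is saturated, every memory state other than $m_U(s)$ answers wrongly with probability greater than $\frac12$. The probability of an unclean round is then at most twice that of a wrong answer.

In both cases, the conditional probability of an unclean round is at most $2K$ times that of a wrong answer. Sum over the histories whose earlier rounds are all clean. A wrong answer after such a history is the first wrong answer, so
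$$\Pr(\text{some round is unclean})\le2K\Pr(W).\tag{6}$$

*Step 2: a strategy that forgets the signal.* For saturated $s$, let $\nu_s$ be the distribution of the next memory state under $\sigma(m_A,s)$ conditioned on the answer $B$, where $m_A=m_B(s)$. For other query states choose $\nu_s$ arbitrarily. Let $\sigma^\circ$ behave like $\sigma$, except at query states $s$. There it always answers rightly, and after answering $B$ it draws the next memory state from $\nu_s$. It need not be a $K$-state strategy.

Under $\sigma^\circ$, the distribution of the state and memory with which the next round begins depends only on $s$, and not on $S$. The choices made in vertex and arc locations, together with the draws from the distributions $\nu_s$, therefore form a Markov chain. This chain can be sampled in advance, independently of all exits and signals. Let $\mu$ be the distribution of its arc sequence. Applying (2) to each sample gives
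$$\mathbb E^{\sigma^\circ}[Z_J]=54\eta+\frac\eta2\int C\,d\mu.$$

*Step 3: comparison.* The *record* of an execution is its history, with memory states, up to an exit or an answer other than $B$. It omits the sink, and the memory state chosen together with that final answer. Under both strategies the record is almost surely finite and takes countably many values. Given the record, the expectation of $Z_J$ does not depend on the strategy. It lies in $[0,132\eta]$, because $e_j\le22\eta$.

A record with only clean rounds is at most as likely under $\sigma$ as under $\sigma^\circ$. Indeed, the two products of probabilities differ only at query states, where $\sigma$ has an extra factor for answering rightly. By (6), the distributions of the record are thus within total variation distance $2K\Pr(W)$. The two expectations of $Z_J$ differ by at most $132\eta\cdot2K\Pr(W)$, which proves the inequality.

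If $\Pr(W)=0$, the distributions of the record coincide. Almost every sample of the chain in Step 2 has only prefixes of positive probability. Combine such a sample with the signal $U=B$, $S=J$ in every round. Each finite prefix of the resulting infinite path extends to a record of positive probability. Hence $\sigma$ generates this path. ∎

### 7.4 Proof of Lemma 4

Let $\pi=\tau_0\tau_1\cdots$ and $M=\mathcal U$. The strategy stores $U$ on leaving a signal location, and gives the stored set as its answer. It uses its memory for nothing else.

Round $t$ begins with $x=1-2^{-t}$ and $y=0$, so the strategy can read $t$ from $x$. It waits $2^{-t-1}$ and moves to location $\tau_t$. There $y=2^{-t-1}$, so it can read $t$ from $y$, even if $x$ has been reset. It waits until $x=1-2^{-t-1}$ and takes the edge. In a sink it always waits one time unit. All answers are right, so (2) and Lemma 2 give $\mathbb E[Z]=\beta+\frac\eta2C(\pi)$.

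By (4), the miss probabilities sum to $R=1+\frac{p\eta}2C(\pi)$, whatever is done in the balancing branch. Let $p'$ be the probability of that branch, so that $R\ge p'\ge\frac12$. Let $r_i$ be the probability of taking one of the other two branches and missing $i$. Then $r_i\le2p=\frac1{2n}\le R/n$, and $\sum_ir_i=R-p'$. Hence $\xi_i=(R/n-r_i)/p'$ defines a probability vector $\xi$.

Some entry $\xi_{i_0}$ is at least $\frac1n$. Subtract $\frac1n$ from it, renormalize, and repeat. This gives indices $i_0,i_1,\dots$ such that
$$\xi_i=\sum_{k:\,i_k=i}\frac1n\Bigl(1-\frac1n\Bigr)^k\qquad\text{for every }i.$$
In the balancing location with $x=k$, the strategy waits one time unit and takes the edge for $i_k$. Each index $i$ is then missed with probability $r_i+p'\xi_i=R/n$. Choices in unreachable states are arbitrary.

Paths that reach a sink or stay in the balancing location are divergent, and they have probability 1. Every other generated path follows $\pi$ forever. A round with a marked arc lasts exactly one time unit, so these paths are divergent too if $\pi$ takes marked arcs infinitely often. ∎

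### 7.5 Proof of Lemma 5

The reachable part of a $K$-state strategy unfolds into a finitely branching tree. Each node carries a state, a memory state, and a finite list of choices with positive probabilities. The tree is *consistent*: nodes with the same state and memory state carry the same list. Conversely, every consistent tree of legal moves, of finite or infinite depth, extends to a $K$-state strategy.

If strict reachability thresholds are met, they are met within some finite depth. For given bounds on depth and branching, the existence of such a finite tree is a sentence of the theory of the reals, with the delays and probabilities as variables. This sentence is decidable [15]. Enumerating the bounds gives membership in $\Sigma^0_1$.

An infinite tree has countably many real labels, so it can be coded by a function from $\mathbb N$ to $\mathbb N$. Legality, consistency and the thresholds are arithmetical properties of the code. By König's lemma, sure divergence means that for every $N$ there is a depth at which all nodes have elapsed time greater than $N$. This is also arithmetical. One existential quantifier over codes gives membership in $\Sigma^1_1$. ∎

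### 7.6 Proof of Theorem 2

We use two facts. First, the strategies of a PTA and those of its region-graph MDP induce the same distributions on region paths [14, Lemmas 5, 7 and 8]. The proofs apply unchanged to real probabilities and to any starting state.

Second, suppose that the states of a finite MDP carry labels, and that the label is eventually constant along every path. Call the eventual label the *outcome*. Then the achievable distributions of the outcome form the convex hull of those achieved by deterministic memoryless strategies, and so form a computable polytope. To see this, note that a linear function of the outcome distribution is an expected mean payoff. It is therefore maximized by a deterministic memoryless strategy [12, Chapter 9]. Separation by hyperplanes gives one inclusion, and mixing strategies gives the other.

**(a)** Extend the region-graph MDP with the set of indices hit so far, and use this set as the label. The formula is satisfiable exactly when the outcome polytope has a point meeting the thresholds. This is decidable.

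Write such a point as a mixture of deterministic memoryless strategies. Stop each of them when it enters a bottom strongly connected component of its Markov chain, where the label is constant. In the mixture, let $Y(s,a)$ be the expected number of uses of action $a$ in state $s$ before stopping. Let $H(s)$ be the probability of stopping in $s$, and let $F(s)=H(s)+\sum_aY(s,a)$. These numbers are finite. Writing $P$ for the transition function,
$$F(s)=[s\text{ is initial}]+\sum_{s',a}Y(s',a)\,P(s',a,s).$$

On the states with $F(s)>0$, play $a$ with probability $Y(s,a)/F(s)$ and stop with probability $H(s)/F(s)$. From each of these states it is possible to stop, by following a strategy of the mixture that visits it. The flow equations of this chain therefore have a unique solution, which is $F$. So the chain stops in $s$ with probability $H(s)$.

Taking an arbitrary action instead of stopping can only enlarge the set of indices hit. This gives a memoryless strategy of the extended MDP that meets the thresholds. It is a $2^n$-state strategy of the PTA, whose memory holds the indices hit before the current state.

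**(b)** Put the memory state into the location, and copy each edge once for each choice of the next memory state. This reduces the problem to $K=1$.

Let $c$ be the maximal constant used to define the regions. An *anchor* is a state whose clock value is in $\{0,\dots,c\}$. There are finitely many anchors, each is a region, and the initial state is one of them. An *excursion* starts in an anchor and lasts until the next visit to an anchor, or forever if there is none. Its outcome is a pair $(s',I)$, where $s'$ is the anchor reached or $\bot$, and $I$ is the set of indices hit. By the two facts above, the achievable outcome distributions from an anchor $s$ form a computable polytope $Q_s$.

A memoryless strategy determines some $\mu_s\in Q_s$ for each anchor $s$, and uses it on every visit to $s$. We claim that every family $(\mu_s)_s$ with $\mu_s\in Q_s$ arises in this way.

For each $s$, fix a strategy of the region-graph MDP that achieves $\mu_s$. Consider all pairs of an unfinished excursion in the region graph, starting in any anchor, and a next action. Enumerate them by increasing length, and assign to each the clock value at which its edge is taken.

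- If the action waits until an integer at most $c$, the value is forced, and all successors are anchors.
- Otherwise the action waits until an open interval. Choose a value in this interval that exceeds the current clock value and differs from the finitely many values already assigned. Each successor is then an anchor, if the clock is reset, or carries this new value.

Every reachable state other than an anchor now identifies, through its clock value and location, the unfinished excursion that leads to it. A single memoryless strategy can therefore make all the prescribed choices. This proves the claim.

Given $(\mu_s)_s$, the probabilities of reaching $T_i$ from the anchors are the least nonnegative solution of
$$X_s=\sum_{(s',I):\,i\in I}\mu_s(s',I)+\sum_{(s',I):\,i\notin I,\ s'\ne\bot}\mu_s(s',I)\,X_{s'}.$$
The existence of a family that meets all thresholds is thus a sentence of the theory of the reals, and is decidable [15]. ∎

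### 7.7 Proof of Lemma 6

**(a)** Fix a query state $s$, and consider the memory states with which $\sigma$ is in $s$ with positive probability. Draw an arrow from $m$ to $m'$ if $\sigma(m,s)$ gives positive probability to retrying with next memory state $m'$. A cycle would give a generated path on which time stops. Since $\sigma$ is sure divergent, this graph is acyclic.

Let $L(m)\le K-1$ be the number of arrows on a longest path from $m$. By induction on $L(m)$, a strategy in $s$ with memory $m$ quits in the current round with probability at least $2^{-L(m)}\ge\kappa$. So each round is followed by another with probability at most $(1-\kappa)/2$. The simulation reaches $T_7$ only through an exit, and hence with probability at most
$$\sum_{t\ge0}\frac12\Bigl(\frac{1-\kappa}2\Bigr)^t=\frac1{1+\kappa}.$$

The other two branches have total probability $1-p$, so the threshold $\lambda$ forces equality. Consequently, after every history of positive probability that arrives in $s$ from a signal location, the probability of quitting in that round is exactly $\kappa$. The memory state $m$ on arrival must then have $L(m)=K-1$.

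There is at most one such $m$. A path with $K-1$ arrows visits all $K$ memory states, so two different starting points would be reachable from each other and would form a cycle.

The memory on arrival is therefore determined by $s$, and the rest of the round does not depend on the signal. As in Step 2 of Section 7.3, the choices of $\sigma$ can be sampled in advance, now including the retries conditioned on eventual success. Let $\mu$ be the distribution of the arc sequence. A round with arc $\tau$ continues and spares $j$ with probability $\frac12(1-\kappa)g_j(\tau)=f_j(\tau)$, and quitting hits all of $J$. So (2) holds for each sample, which gives the formula for $\mathbb E[Z]$. Almost every sample, combined with the signal $S=J$ in every round, is a path generated by $\sigma$.

**(b)** Use the strategy of Section 7.4 with $M=\{0,\dots,K-1\}$ and the following behavior in signal and query locations. On leaving a signal location it sets its memory to 0. In a query location it retries and increments its memory if the memory is below $K-1$, and quits otherwise.

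After each signal it quits with probability $\kappa$. Hence it reaches $T_7$ with probability exactly $\lambda$, and (2) holds as in part (a). Each round has at most $K-1$ retries, so the balancing and divergence arguments of Section 7.4 apply unchanged. ∎
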